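\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nE}[1]{\|#1\|_{\mathrm{E}}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\title{Order-Optimal Tikhonov Regularization\\ for Long Short-Term Memory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Tikhonov regularizer for a Long Short-Term Memory (LSTM) network can be obtained from a time-independent bound on its output perturbation. We determine the best such bound in terms of the weight norms, up to absolute constants. For $n$ cells with forget gates at most $1-1/\tau$, existing stability results multiply the forget weights by a factor of order $\tau^2$ and restrict both the clean and the perturbed input. We show that the correct factor is $\tau\sqrt{\min(n,\tau)}$, and that only the clean run needs to be restricted. The perturbation may be unbounded and arbitrarily dependent in time. For independent centered noise of any variance, we obtain a second bound, which corresponds to weight decay in the proportions $\tau^2:\tau:\tau:1$ on the input weights of the forget gate, input gate, cell input and output gate. Explicit networks show that every coefficient, including those in the stability constraint, has the optimal order.
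\end{abstract}

\section{Introduction}
\label{sec:intro}

A many-to-one recurrent network with parameters $\theta$ maps inputs $x(1),\dots,x(t)\in\mathbb{R}^X$ to an output $y(t)$. When the inputs are replaced by $\hat x(k)=x(k)+\epsilon(k)$, the output moves to $\hat y(t)$. Bishop \cite{bishop} related training with such noise to Tikhonov regularization, and Wu and Moody \cite{wu} built a regularizer for recurrent networks from an estimate of $\|\hat y(t)-y(t)\|$.

Turkin \cite{turkin} applied this approach to LSTM networks \cite{hochreiter,gers}. His main estimate is a time-independent bound in terms of the norms of the weight matrices. Its derivation uses a continuous-time approximation, slowly varying perturbations, and a cell state confined to $(-1,1)$. We show in Section~\ref{sec:lstm} that the estimate does not hold for general LSTM units. It lacks the memory time scale $\tau$, defined by the requirement that the forget gates be at most $1-1/\tau$ (cf.\ \cite{tallec}).

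Rigorous estimates have come from stability theory. Miller and Hardt \cite{miller} gave conditions in the maximum norm. Terzi et al.\ \cite{terzi} proved incremental input-to-state stability in the Euclidean norm, Bonassi et al.\ \cite{bonassi} treated several layers, and Yoshihara et al.\ \cite{yoshihara} weakened the condition by refining the invariant set. These are the closest results known to us. In all of them the recurrent forget weights carry a factor of order $\tau^2$, and both runs must obey the gate bounds, which excludes Gaussian input noise. The time-independent mean-square bound of Amini et al.\ \cite{amini} for general recurrent networks allows Gaussian noise, but assumes a globally contractive transition. Lim et al.\ \cite{lim} derive an approximate regularizer for small noise in the hidden state.

This paper proves three results.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces $\tau^2$ by $\tau\sqrt{\min(n,\tau)}$, where $n$ is the number of cells. It holds for every square-integrable perturbation and assumes nothing about the perturbed run. It also gives a non-asymptotic bound for white noise.
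\item Theorem~\ref{thm:bounded} treats the setting of \cite{miller,terzi,yoshihara}. Its stability condition is implied by each of theirs. For $\tau>4$ its forget coefficient is strictly smaller, by a factor of at least $\sqrt\tau/2$.
\item Theorem~\ref{thm:lower} shows that, for $n\ge4$, no bound in terms of $n$, $\tau$ and the same weight norms improves on Theorem~\ref{thm:main} by more than absolute constants, either in the gain or in the stability constraint.
\end{itemize}
One ingredient is a telescoping sum that keeps gate errors from accumulating. Humphries and Midgley \cite{humphries} use a device of this kind for selective state space models. The recurrent loop is closed by the standard small-gain argument. The main additional steps are an estimate for forget gates that the noise pushes arbitrarily close to one, and a construction in which cells forget at different times.

Section~\ref{sec:out} reduces the problem to the LSTM layer. Section~\ref{sec:lstm} proves the upper and lower bounds. Section~\ref{sec:learn} gives the regularized objective, and Section~\ref{sec:concl} summarizes the results and their limits.

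\section{The Output Perturbation}
\label{sec:out}

The clean input is deterministic, and the perturbation may be random. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\nF{\cdot}$ for the Frobenius norm, and $\nE{v}=(\E\|v\|^2)^{1/2}$. For a signal $v$, put
\[
\delta_v(t)=\hat v(t)-v(t),\qquad \sigma_v(t)=\nE{\delta_v(t)}.
\]
The perturbation $\epsilon=\delta_x$ is \emph{white noise of level $\sigma_\epsilon$} if the vectors $\epsilon(t)$ are independent, have mean zero, and have covariance matrices of norm at most $\sigma_\epsilon^2$.

As in \cite{turkin}, the output layer is $y(t)=\sigma(W_{hy}h(t))$, where $\sigma$ is the logistic function. Since $\sigma'\le1/4$,
\begin{equation}\label{eq:y}
\sigma_y(t)\le\tfrac14\|W_{hy}\|\,\sigma_h(t).
\end{equation}
If $W_{hy}$ is the identity, then also $\sigma_y(t)\ge\sigma_h(t)/6$, because LSTM outputs lie in $[-1,1]$, where $\sigma'>1/6$. It therefore suffices to study $\sigma_h$.

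\section{The LSTM unit output perturbation}
\label{sec:lstm}

Scalar functions, products over time and inequalities are applied to vectors componentwise. For $u\in\{f,i,ci,o\}$ let $net^u(t)=W_{ux}x(t)+W_{uh}h(t-1)+b_u$. The unit with $n$ cells is
\begin{gather*}
f=\sigma(net^f),\quad i=\sigma(net^i),\quad o=\sigma(net^o),\quad ci=\tanh(net^{ci}),\quad a=i\odot ci,\\
s(t)=f(t)\odot s(t-1)+a(t),\qquad h(t)=o(t)\odot\tanh s(t).
\end{gather*}
Except in Theorem~\ref{thm:bounded}, both runs start from $s(0)=h(0)=0$, and $\tau\ge2$ is a number such that
\begin{equation}\label{eq:A}
f(t)\le\bar f:=1-1/\tau\quad\text{along the clean run.}
\end{equation}
This number can be read off a forward pass. Alternatively, \eqref{eq:A} holds for all inputs in $[-1,1]^X$ when
\begin{equation}\label{eq:apriori}
\tau=1+\exp\big\|[\,W_{fx}\ \ W_{fh}\ \ b_f\,]\big\|_\infty ,
\end{equation}
where $\|\cdot\|_\infty$ is the largest absolute row sum. Sums over the lag $k$ at time $t$ run over $0\le k<t$.

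Some dependence on $\tau$ is unavoidable. Take one cell with $W_{cix}=W_{hy}=1$, $b_f=\log(\tau-1)$ and all other parameters zero. For $x\equiv0$ and constant $\hat x\equiv\epsilon$, we have $h\equiv0$ and $\hat h(t)\to\frac12\tanh(\frac\tau2\tanh\epsilon)$. Thus $\sigma_y/\sigma_x$ approaches $\tau/16$ as $t\to\infty$ and $\epsilon\to0$. The constraints of \cite{turkin} hold for this unit, but the bound stated there does not involve $b_f$, so it fails for large $\tau$.

\subsection{The upper bound of the recurrent connection perturbation}

The perturbation of $net^u(t)$ is $d_u(t)=W_{ux}\delta_x(t)+W_{uh}\delta_h(t-1)$. From
\begin{equation}\label{eq:hsplit}
\delta_h=\hat o\odot(\tanh\hat s-\tanh s)+\delta_o\odot\tanh s
\end{equation}
we get
\begin{equation}\label{eq:h}
|\delta_h(t)|\le\min\{2,|\delta_s(t)|\}+\tfrac14|d_o(t)|.
\end{equation}
We will use that $z\mapsto\min\{2,z\}$ is subadditive on $[0,\infty)$ and is at most $\sqrt{2z}$. The following proposition turns estimates for single cells into estimates for the layer.

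\begin{prop}\label{prop:mix}
Let $w_k\in[0,\infty)^n$ be deterministic, with $\sum_kw_{kj}\le A$ for every $j$ and $\sum_k\max_jw_{kj}\le B$. If $\nE{v_k}\le V$ for all $k$, then
\[
\Big\|\sum_kw_k\odot|v_k|\Big\|_{\mathrm E}\le\min\{B,\sqrt{AB},A\sqrt n\}\,V.
\]
\end{prop}

\begin{proof}
The triangle inequality gives $BV$. By the Cauchy inequality, $(\sum_kw_{kj}|v_{kj}|)^2\le A\sum_kw_{kj}v_{kj}^2$. Summing over $j$ and taking expectations bounds the squared norm by $AV^2\sum_k\max_jw_{kj}$. The last sum is at most $\min\{B,nA\}$.
\end{proof}

For a sequence $\mu(t)\in[0,\bar f]^n$, consider the weights
\begin{equation}\label{eq:w}
w_k=\min\{\tfrac14,1-\mu(t-k)\}\odot\prod_{0\le l<k}\mu(t-l).
\end{equation}
They satisfy $w_k\le\prod_{l<k}\mu(t-l)-\prod_{l\le k}\mu(t-l)$, which telescopes, and also $w_k\le\bar f^k/4$. Hence $A=1$ and $B=\tau/4$ are admissible, and the constant in Proposition~\ref{prop:mix} becomes
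\[
\Lambda=\min\{\tau/4,\ \sqrt\tau/2,\ \sqrt n\}.
\]

\subsection{The upper bound of the forget gate perturbation}

The perturbed forget gate can be arbitrarily close to one, so the perturbed state has neither a uniform bound nor a uniform rate of forgetting. The next proposition shows that, after truncation, a summable kernel still controls it.

\begin{prop}\label{prop:kernel}
For every $\tau\ge2$ there are $K_0,K_1,\ldots\ge0$ with $\sum_kK_k\le20\tau/3$ such that every finitely supported sequence $z_k\ge0$ satisfies
\[
\min\Big\{2,\ \sum_{k\ge0}z_k\prod_{l<k}\Big(1-\frac{e^{-z_l}}\tau\Big)\Big\}\le\sum_{k\ge0}K_kz_k.
\]
\end{prop}

\begin{proof}
Put $(\omega_0,\ell_0)=(4,4)$. For $m\ge1$ put $(\omega_m,\ell_m)=(1/p,20^p)$, where $p=2^{m-1}$. Define
\[
N_m=\lceil\ell_m\tau\rceil,\qquad K_k=\sum_{m:\,N_m>k}\omega_m/\ell_m.
\]
Then $\sum_kK_k\le\tau\sum_m\omega_m+\sum_m\omega_m/\ell_m\le6\tau+1.1\le20\tau/3$. Moreover,
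\begin{equation}\label{eq:scales}
\exp(-\ell_me^{-1/\omega_m})\le\omega_{m+1}/\ell_{m+1}.
\end{equation}
For $m=0$ this follows from $4e^{-1/4}\ge3>\log20$. For $m\ge1$ it follows from $(20/e)^p\ge7p\ge2p\log20+\log(2p)$.

We may assume $\sum_kK_kz_k<2$. It then suffices to prove that the product $\Pi_k$ multiplying $z_k$ is at most $K_k$. For $k<N_0$ we have $\Pi_k\le1\le K_k$. Let $N_m\le k<N_{m+1}$. Since $K_l\ge\omega_m/\ell_m$ for $l<N_m$,
\[
\frac1{N_m}\sum_{l<N_m}z_l<\frac{2\ell_m}{\omega_mN_m}\le\frac1{\omega_m}.
\]
Jensen's inequality and \eqref{eq:scales} now give
\[
\Pi_k\le\exp\Big(-\frac1\tau\sum_{l<N_m}e^{-z_l}\Big)\le\exp(-\ell_me^{-1/\omega_m})\le\frac{\omega_{m+1}}{\ell_{m+1}}\le K_k.\qedhere
\]
\end{proof}

To isolate the forget gate, combine the clean gate with the perturbed cell input:
\[
s^\circ(t)=f(t)\odot s^\circ(t-1)+\hat a(t),\qquad s^\circ(0)=0.
\]
With the deterministic weights \eqref{eq:w} for $\mu=f$, define the vector
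\[
\Phi_t(v)=\tau\sum_kw_k\odot|v(t-k)|+\frac13\Big(\tau\sum_k\bar f^kv(t-k)^2\Big)^{1/2}+\sum_kK_k|v(t-k)|.
\]
Each component of $\Phi_t$ is a seminorm of the sequence $v$.

\begin{prop}\label{prop:forget}
For every realization of the perturbation, $\min\{2,|\hat s(t)-s^\circ(t)|\}\le\Phi_t(d_f)$. For every random sequence $v$ and every cell $j$,
\begin{equation}\label{eq:Phi}
\nE{\Phi_t(v)}\le\tau(\Lambda+7)\max_{k\le t}\nE{v(k)},\qquad
\nE{\Phi_t(v)_j}\le8\tau\max_{k\le t}\nE{v_j(k)}.
\end{equation}
\end{prop}

\begin{proof}
Let $f^\flat=\min\{\hat f,\bar f\}$ and $s^\flat(t)=f^\flat(t)\odot s^\flat(t-1)+\hat a(t)$, with $s^\flat(0)=0$. Since $|\hat a|\le1$, we have $|s^\flat|\le\tau$. Subtracting the recursions gives
\begin{align}
(s^\flat-s^\circ)(t)&=f(t)\odot(s^\flat-s^\circ)(t-1)+(f^\flat-f)(t)\odot s^\flat(t-1),\label{eq:r1}\\
(\hat s-s^\flat)(t)&=\hat f(t)\odot(\hat s-s^\flat)(t-1)+(\hat f-f^\flat)(t)\odot s^\flat(t-1).\label{eq:r2}
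\end{align}

By \eqref{eq:A}, Taylor's formula and $|\sigma''|\le1/(6\sqrt3)<1/9$,
\[
|f^\flat-f|\le|\hat f-f|\le\min\{\tfrac14,1-f\}\odot|d_f|+d_f^2/18.
\]
Iterating \eqref{eq:r1} yields
\[
|s^\flat(t)-s^\circ(t)|\le\tau\sum_kw_k\odot|d_f(t-k)|+\frac\tau{18}\sum_k\bar f^kd_f(t-k)^2.
\]
Apply $\min\{2,z\}\le\sqrt{2z}$ to the last term. This bounds $\min\{2,|s^\flat(t)-s^\circ(t)|\}$ by the first two terms of $\Phi_t(d_f)$.

The function $\log(1-\sigma)$ is $1$-Lipschitz, so $1-\hat f\ge e^{-|d_f|}/\tau$. Consequently
\[
0\le\tau(\hat f-f^\flat)=\big(1-\tau(1-\hat f)\big)_+\le1-e^{-|d_f|}\le|d_f|.
\]
Iterate \eqref{eq:r2} and apply Proposition~\ref{prop:kernel} in each cell, with $z_k=|d_f(t-k)|$ for $k<t$ and $z_k=0$ otherwise. This bounds $\min\{2,|\hat s(t)-s^\flat(t)|\}$ by the third term of $\Phi_t(d_f)$, and the first claim follows.

In the first inequality of \eqref{eq:Phi}, the three terms of $\Phi_t$ contribute $\tau\Lambda$ (by Proposition~\ref{prop:mix}), $\tau/3$ and $20\tau/3$. For a single cell the first contribution is at most $\tau$, because $\sum_kw_{kj}\le1$.
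\end{proof}

\subsection{The upper bound of the memory perturbation}

It remains to compare $s^\circ$ with $s$. Let $\tilde a(t)$ be the value of $i\odot ci$ computed from the perturbed input $\hat x(t)$ and the clean vector $h(t-1)$. Put
\[
P_k=\prod_{l<k}f(t-l)\le\bar f^k,\qquad Z(t)=\sum_kP_k\odot(\tilde a-a)(t-k).
\]
The partial derivatives of $g(z_1,z_2)=\sigma(z_1)\tanh z_2$ are bounded in absolute value by $1/4$ and $1$. Since $s^\circ(t)-s(t)=\sum_kP_k\odot\delta_a(t-k)$, it follows that
\begin{equation}\label{eq:mem}
|s^\circ(t)-s(t)|\le|Z(t)|+\sum_k\bar f^k\Big(\tfrac14|W_{ih}\delta_h(t-k-1)|+|W_{cih}\delta_h(t-k-1)|\Big).
\end{equation}

\begin{prop}\label{prop:mem}
For every perturbation,
\[
\nE{Z(t)}\le\tau\big(\tfrac14\|W_{ix}\|+\|W_{cix}\|\big)\max_{k\le t}\sigma_x(k).
\]
For white noise of level $\sigma_\epsilon$,
\[
\nE{\min\{2,|Z(t)|\}}\le2\sqrt\tau\big(\tfrac13\nF{W_{ix}}+\nF{W_{cix}}\big)\sigma_\epsilon.
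\]
\end{prop}

\begin{proof}
The first claim follows from the derivative bounds and $\sum_k\bar f^k\le\tau$.

For the second, fix a cell $j$ and a time. Let $\xi_1=(W_{ix}\epsilon)_j$, $\xi_2=(W_{cix}\epsilon)_j$ and $\zeta=|\xi_1|/3+|\xi_2|$. Then
\[
\nE\zeta\le\nu_j:=\sigma_\epsilon\big(\tfrac13\|\mathrm{row}_jW_{ix}\|+\|\mathrm{row}_jW_{cix}\|\big).
\]
The increment $\Delta=\tilde a_j-a_j$ satisfies $|\Delta|\le\zeta$. The second derivatives obey $|g_{11}|\le1/9$, $|g_{12}|\le1/3$ and $|g_{22}|\le1$, so $\Delta$ differs from its linear Taylor term by at most $\zeta^2/2$. That term has mean zero, whence $|\E\Delta|\le\nu_j^2/2$.

Increments at different times are independent, and the $P_k$ are deterministic. Therefore $\operatorname{Var}Z_j\le\tau\nu_j^2$ and $|\E Z_j|\le\tau\nu_j^2/2$. It follows that
\[
\nE{\min\{2,|Z_j|\}}\le\nE{Z_j-\E Z_j}+\sqrt{2|\E Z_j|}\le2\sqrt\tau\,\nu_j.
\]
Taking the Euclidean norm over $j$ finishes the proof.
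\end{proof}

\subsection{The upper bound of the output perturbation}

Assign the following coefficients to the four parts of the unit.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$u$ & $f$ & $i$ & $ci$ & $o$\\
\midrule
$\gamma_u$ & $\tau(\Lambda+7)$ & $\tau/4$ & $\tau$ & $1/4$\\
$\eta_u$ & $8\tau$ & $2\sqrt\tau/3$ & $2\sqrt\tau$ & $1/4$\\
\bottomrule
\end{tabular}
\end{center}
Define
\[
\rho_h=\sum_u\gamma_u\|W_{uh}\|,\qquad\rho_x=\sum_u\gamma_u\|W_{ux}\|,\qquad\rho_\epsilon=\sum_u\eta_u\nF{W_{ux}}.
\]

\begin{thm}\label{thm:main}
Suppose that the clean run satisfies \eqref{eq:A} and that $\rho_h<1$. Then, for every $t$ and every square-integrable perturbation,
\begin{equation}\label{eq:main1}
\sigma_h(t)\le\frac{\rho_x}{1-\rho_h}\max_{k\le t}\sigma_x(k).
\end{equation}
For white noise of any level $\sigma_\epsilon$,
\begin{equation}\label{eq:main2}
\sigma_h(t)\le\frac{\rho_\epsilon}{1-\rho_h}\,\sigma_\epsilon.
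\end{equation}
The same bounds, multiplied by $\|W_{hy}\|/4$, hold for $\sigma_y(t)$.
\end{thm}

\begin{proof}
By \eqref{eq:h}, \eqref{eq:mem}, Proposition~\ref{prop:forget} and subadditivity, $|\delta_h(t)|\le T_x+T_h$, where
\begin{align*}
T_x&=\Phi_t(W_{fx}\delta_x)+\min\{2,|Z(t)|\}+\tfrac14|W_{ox}\delta_x(t)|,\\
T_h&=\Phi_t\big(W_{fh}\delta_h(\cdot-1)\big)+\tfrac14|W_{oh}\delta_h(t-1)|\\
&\qquad+\sum_k\bar f^k\Big(\tfrac14|W_{ih}\delta_h(t-k-1)|+|W_{cih}\delta_h(t-k-1)|\Big).
\end{align*}
The first inequality of \eqref{eq:Phi} gives $\nE{T_h}\le\rho_h\max_{k<t}\sigma_h(k)$. Together with Proposition~\ref{prop:mem}, it also gives $\nE{T_x}\le\rho_x\max_{k\le t}\sigma_x(k)$.

For white noise, $\nE{(W\epsilon(k))_j}\le\sigma_\epsilon\|\mathrm{row}_jW\|$ for every matrix $W$. The second inequality of \eqref{eq:Phi} and Proposition~\ref{prop:mem} then give $\nE{T_x}\le\rho_\epsilon\sigma_\epsilon$.

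Since $\sigma_h(0)=0$, both bounds follow by induction on $t$. The last assertion is \eqref{eq:y}.
\end{proof}

When both runs obey gate bounds, as in earlier work, the additive constant $7$ disappears and those bounds can be used in full.

\begin{thm}\label{thm:bounded}
Let $\tau>1$. Consider two deterministic runs, possibly from different initial states, both satisfying
\[
f\le1-1/\tau,\quad i\le I,\quad|ci|\le G,\quad o\le O\le1,\quad|s|\le S.
\]
Define $\bar\rho_h$ and $\bar\rho_x$ like $\rho_h$ and $\rho_x$, with the coefficients
\[
\bar\gamma_f=OS\Lambda,\quad\bar\gamma_i=OG\tau/4,\quad\bar\gamma_{ci}=OI\tau,\quad\bar\gamma_o=\tanh(S)/4.
\]
If $\bar\rho_h<1$, there are $C_0,C_1$ and $\lambda<1$, depending only on the weights and these bounds, such that with $D=\sigma_s(0)+\sigma_h(0)$ and $V=\max_{k\le t}\sigma_x(k)$,
\[
\sigma_h(t)\le C_0\lambda^tD+\frac{\bar\rho_x}{1-\bar\rho_h}V,\qquad\sigma_s(t)\le C_1(\lambda^tD+V).
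\]
The same holds in the maximum norm and its induced matrix norm, with $\min\{1,\tau/4\}$ in place of $\Lambda$.
\end{thm}

\begin{proof}
Let $\mu=\min\{f,\hat f\}$. The mean value theorem gives $|\delta_f|\le\min\{\frac14,1-\mu\}\odot|d_f|$. In each cell, use whichever of the identities $\hat f\hat s-fs=f\delta_s+\delta_f\hat s=\hat f\delta_s+\delta_fs$ has the smaller gate. Iterating, with the weights \eqref{eq:w}, gives
\begin{equation}\label{eq:sb}
|\delta_s(t)|\le\bar f^t|\delta_s(0)|+\sum_k\Big(Sw_k\odot|d_f(t-k)|+\tfrac G4\bar f^k|d_i(t-k)|+I\bar f^k|d_{ci}(t-k)|\Big).
\end{equation}
By \eqref{eq:hsplit}, also $|\delta_h|\le O|\delta_s|+\bar\gamma_o|d_o|$.

For $\bar f<\lambda<1$, the weights $\lambda^{-k-1}w_k$ satisfy Proposition~\ref{prop:mix} with
\[
B_\lambda=\frac1{4(\lambda-\bar f)},\qquad A_\lambda=1+\frac14\sum_{k\ge0}\bar f^k(\lambda^{-k-1}-1).
\]
Obtain $\bar\rho_h(\lambda)$ from $\bar\rho_h$ by replacing $\Lambda$ with the resulting constant, $\tau$ in $\bar\gamma_i,\bar\gamma_{ci}$ with $4B_\lambda$, and $\bar\gamma_o$ with $\bar\gamma_o/\lambda$. As $\lambda\uparrow1$, it tends to $\bar\rho_h$. Fix $\lambda$ with $\bar\rho_h(\lambda)<1$, and put $C_0=1/(1-\bar\rho_h(\lambda))$ and $b=\bar\rho_xV/(1-\bar\rho_h)$.

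The bound on $\sigma_h$ holds at time $0$. If it holds before time $t$, write $\delta_h(k)=e(k)+\lambda^ke'(k)$ for $k<t$, with $\|e(k)\|\le b$ and $\|e'(k)\|\le C_0D$. Applying Proposition~\ref{prop:mix} separately to the contributions of $\delta_x$, $e$ and $e'$ gives
\[
\sigma_h(t)\le\bar f^tD+\bar\rho_xV+\bar\rho_hb+\lambda^t\bar\rho_h(\lambda)C_0D\le C_0\lambda^tD+b.
\]
Substituting this in \eqref{eq:sb} and summing geometric series bounds $\sigma_s$. In the maximum norm, Proposition~\ref{prop:mix} holds for deterministic vectors with the constant $\min\{A,B\}$, directly from its hypotheses. The rest of the proof is unchanged.
\end{proof}

To compare, \cite[Theorem~2]{terzi} and \cite[Theorem~4.2]{yoshihara} require, for their respective choices of the bounds $\bar f,I,G,O,S$, that
\[
\mathcal A=\begin{pmatrix}\bar f&\alpha\\O\bar f&O\alpha+\bar\gamma_o\|W_{oh}\|\end{pmatrix},\qquad
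\alpha=\tfrac S4\|W_{fh}\|+\tfrac G4\|W_{ih}\|+I\|W_{cih}\|,
\]
have spectral radius below one. This implies $\det(\mathrm{Id}-\mathcal A)>0$, that is, $O\tau\alpha+\bar\gamma_o\|W_{oh}\|<1$. The last inequality is exactly $\bar\rho_h<1$ with $\Lambda$ replaced by $\tau/4$. Their condition therefore implies ours, and the admissible size of $W_{fh}$ grows by the factor
\[
\max\{1,\ \sqrt\tau/2,\ \tau/(4\sqrt n)\}.
\]

The conditions of \cite[Proposition~2]{miller} are $\|W_{ih}\|_\infty,\|W_{oh}\|_\infty<1/\tau$, $\|W_{cih}\|_\infty\le1/(4\tau)$ and $\|W_{fh}\|_\infty<1/\tau^2$. They imply our maximum-norm condition with $I=G=O=1$ and $S=\tau$. They still do so when $1/\tau^2$ is replaced by $1/(4\tau)$.

\subsection{The lower bound of the output perturbation}

For a network and a number $\tau$, let $\Gamma$ be the supremum of $\sigma_h(t)/\max_{k\le t}\sigma_x(k)$ over all $t$, all clean inputs satisfying \eqref{eq:A}, and all nonzero deterministic perturbations. Let $\Gamma_\epsilon$ be the corresponding supremum of $\sigma_h(t)/\sigma_\epsilon$ over Gaussian white noise.

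\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge4$, $\tau\ge2$, and let $p_u>0$, $q_u\ge0$ be given for $u\in\{f,i,ci,o\}$. Among units with $n$ cells and $4n$ inputs:
\begin{enumerate}
\item[(a)] some unit has $\|W_{ux}\|\le p_u$, $W_{uh}=0$ and $\Gamma\ge c\sum_u\gamma_up_u$;
\item[(b)] some unit has $\nF{W_{ux}}\le p_u$, $W_{uh}=0$ and $\Gamma_\epsilon\ge c\sum_u\eta_up_u$;
\item[(c)] if $\sum_u\gamma_uq_u\ge C$, some unit has $\nF{W_{ux}}\le p_u$, $\|W_{uh}\|\le q_u$ and $\Gamma=\Gamma_\epsilon=\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Each sum is at most four times its largest term, so it suffices to treat each $u$ separately.

All biases are zero. Unused cells have zero weights, so they have $s=h=0$ and $f=1/2\le\bar f$. In each used cell, $net^u$ receives its own input coordinate with weight $\pi_u>0$. We take $\pi_u=p_u$ in (a) and (b), using only one cell in (b), and $\pi_u=p_u/\sqrt n$ in (c). Whatever the recurrent weights are, the clean input can then be chosen step by step to produce any prescribed values $f,i,o\in(0,1)$ and $ci\in(-1,1)$.

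Let a dot denote the derivative in an input direction $\dot x$. In each cell,
\begin{align*}
\dot s(t)&=f\dot s(t-1)+f(1-f)s(t-1)\dot d_f+i(1-i)\,ci\,\dot d_i+i(1-ci^2)\dot d_{ci},\\
\dot h(t)&=o(1-\tanh^2s(t))\dot s(t)+o(1-o)\tanh(s(t))\dot d_o,
\end{align*}
where gates are evaluated at time $t$ and $\dot d_u=W_{ux}\dot x(t)+W_{uh}\dot h(t-1)$. Small perturbations give $\Gamma\ge\|\dot h(t)\|/\max_k\|\dot x(k)\|$. By Fatou's lemma as $\sigma_\epsilon\to0$, the number $\Gamma_\epsilon$ is at least the Frobenius norm of the Jacobian of $h(t)$ with respect to $(x(1),\dots,x(t))$. For (c), it is thus enough that a perturbation at one time produces an unbounded sequence $\dot h(t)$.

\emph{The cell input.} Use one cell with $f=\bar f$, $i=o=1/2$ and $ci=0$. Without recurrent weights, $\partial h(t)/\partial net^{ci}(t-k)=\bar f^k/4$. As $\sum_{k\ge0}\bar f^k=\tau$ and $\sum_{k\ge0}\bar f^{2k}\ge\tau/2$, this proves (a) and (b). With $W_{cih}=8/\tau$, each step multiplies $\dot s$ by $1+1/\tau$, which proves (c).

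\emph{The input gate.} Use one cell with $f=\bar f$ and $i=1/2$. Let $(ci,o)=(1/2,\kappa)$ at odd times and $(ci,o)=(-\bar f/2,1/2)$ at even times. Then $s=0$ at even times. Without recurrent weights, $|\partial h(t)/\partial net^i(t-k)|\ge\bar f^k/32$ for even $t$. This proves (b), and also (a) after choosing the signs of $\dot x$. With $W_{ih}=64/\tau$, the two-step multiplier of $\dot s$ tends to $\bar f(\bar f+4/\tau)>1$ as $\kappa\to0$. A small fixed $\kappa>0$ proves (c).

\emph{The output gate.} Use one cell with $f=i=ci=o=1/2$, so that $s(t)\ge1/4$ for $t\ge1$. Then $\partial h(t)/\partial net^o(t)\ge\frac14\tanh\frac14>\frac1{20}$. This proves (a) and (b), and $W_{oh}=20$ proves (c).

\emph{The forget gate.} Let $r$ be the largest power of two not exceeding $\min(n/4,\tau)$, and let $L=\lceil\tau\rceil$. Then $r\ge\min(n,\tau)/8$, so
\[
\gamma_f\le10\tau\sqrt r,\qquad\beta:=\bar f^{L+r-1}\ge\bar f^{2\tau}\ge1/16.
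\]
Choose distinct rows $v_1,\dots,v_r\in\{\pm1\}^{2r}$ of the Sylvester--Hadamard matrix of order $2r$, other than the all-ones row $\one$. They are orthogonal to each other and to $\one$.

Use two banks of $2r$ cells, each divided into $r$ pairs. Time is divided into rounds of $2L+r$ steps. In a round one bank works and the other rests, and the roles alternate. The default gate values are $f=\bar f$, $i=o=1/2$, $ci=0$, with these exceptions:
\begin{itemize}
\item the working bank has $ci=1/2$ in the first $L$ steps and $ci=-\beta/4$ in the last $L$ steps;
\item at step $L+j$, for $1\le j\le r$, pair $j$ of the working bank has $f=1/2$;
\item at step $L+j-1$, for $1\le j\le r$, the resting bank has $o=\frac12\one+\frac14\bar f^{r-j}v_j$.
\end{itemize}
Suppose that $s=0$ at the start of a round. The resting bank stays at zero. After $L$ steps each working cell has the state $s_*=\tau(1-\bar f^L)/4\ge\tau/8$, and after $L+r$ steps it has $s_*\bar f^{r-1}/2$. At the end it has $s_*\beta/2-(\beta/8)4s_*=0$. So every round starts and ends with $s=0$.

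A unit value of $\dot d_f$ at step $L+j$ in a working cell of pair $j$ contributes to its final $\dot s$ the amount
\[
\tfrac14\,s_*\bar f^{j-1}\,\bar f^{L+r-j}=\tfrac14s_*\beta=:\chi\ge\tau/2^9,
\]
which does not depend on $j$. For (a), let $\dot x(L+j)$ be the unit vector spread equally over the two forget inputs of working pair $j$, and let $\dot x=0$ at other times. After one round, $\|\dot h\|=\chi p_f\sqrt r/2$. For (b), keep a single working cell, which gives $\Gamma_\epsilon\ge\chi p_f/2$.

For (c), let $M$ be the square matrix with rows $v_1,v_1,\dots,v_r,v_r$. Then $\|M\|=2\sqrt r$ and $M\one=0$. The vector $Mv_j$ equals $2r$ on pair $j$ and zero elsewhere. Set
\[
W_{fh}=\frac q{2\sqrt r}\begin{pmatrix}0&M\\M&0\end{pmatrix},\qquad\|W_{fh}\|=q:=\frac{2^{16}}{\tau\sqrt r},
\]
and let the other recurrent matrices vanish. Note that $\gamma_fq\le10\cdot2^{16}$.

Suppose a round with $\dot x=0$ starts with $\dot s=z\one$ in the resting bank and $\dot s=z'\one$ in the working bank, where $z>0$ and $z'\ge0$. One preliminary default step, in which $net^{ci}$ of one bank is perturbed equally in all cells, creates this situation. Since the resting bank has $s=0$, it is unaffected by $\dot d_f$. At step $k$ it has $\dot s=\bar f^kz\one$ and $\dot h=\bar f^kz\,o$. Hence $\dot d_f$ vanishes in the working bank except on pair $j$ at step $L+j$, where it equals
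\[
\frac q{2\sqrt r}\cdot\bar f^{L+j-1}z\cdot\frac{\bar f^{r-j}}4\cdot2r=\frac{q\sqrt r\,\beta z}4.
\]
The working bank therefore ends the round with $\dot s=z''\one$, where
\[
z''=\tfrac12\bar f^{2L+r-1}z'+\tfrac14\chi q\sqrt r\,\beta z\ge2z.
\]
The next round starts in the same situation, with the banks exchanged and $z$ at least doubled. Since $\dot h=\dot s/2$ at the end of every round, $\dot h$ is unbounded.
\end{proof}

Thus, over all units with prescribed norm bounds, the largest gains are of order $\sum_u\gamma_up_u$ and $\sum_u\eta_up_u$ when $\sum_u\gamma_uq_u\le1/2$. They are infinite when $\sum_u\gamma_uq_u\ge C$.

The last example also applies when $\tau$ is computed from the weights and all inputs are bounded. It has $\|W_{fh}\|_\infty=2^{16}/\tau$. Take $\pi_f=\log(\tau-1)+2^{16}/\tau+1$ and the other $\pi_u$ large. Then the clean inputs, and their small perturbations, lie in $[-1,1]^X$. The time scale given by \eqref{eq:apriori} is $1+(\tau-1)e^{1+2^{17}/\tau}$, which is of order $\tau$. So the order $1/(\tau\sqrt{\min(n,\tau)})$ for $\|W_{fh}\|$ cannot be improved in the setting of \cite{terzi} either.

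\section{The Learning Procedure}
\label{sec:learn}

Suppose that \eqref{eq:A} holds on the clean training sequences and that $\rho_h<1$. Let $\widehat{\MSE}$ be the mean squared error after white noise is added to the inputs. Theorem~\ref{thm:main} and the triangle inequality give, for all sequence lengths and noise levels,
\begin{equation}\label{eq:risk}
\big(\E\,\widehat{\MSE}(\theta)\big)^{1/2}\le\MSE(\theta)^{1/2}+\sigma_\epsilon R(\theta)^{1/2},\qquad
R(\theta)=\frac{\|W_{hy}\|^2\rho_\epsilon^2}{16(1-\rho_h)^2}.
\end{equation}
Following \cite{turkin}, the constraints can be moved into the objective. Fix $\tau\ge2$ and $\rho_0\in(0,1)$, and let $m_f$ be the largest component of $net^f$ in the clean forward passes. The relaxed objective is
\[
\mathcal L(\theta)=\MSE(\theta)+\lambda_S\frac{\|W_{hy}\|^2\rho_\epsilon^2}{(1-\min\{\rho_h,\rho_0\})^2}+\lambda_1(\rho_h-\rho_0)_++\lambda_2\big(m_f-\log(\tau-1)\big)_+ .
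\]
Whenever the two positive parts vanish, \eqref{eq:risk} holds.

This also addresses the question in \cite{turkin} of how weight decay should be divided among the parts of the unit. We have
\[
\sum_u\eta_u^2\nF{W_{ux}}^2\le\rho_\epsilon^2\le4\sum_u\eta_u^2\nF{W_{ux}}^2.
\]
Protection against white noise therefore calls for decay coefficients of orders $\tau^2$, $\tau$, $\tau$ and $1$ on $W_{fx}$, $W_{ix}$, $W_{cix}$ and $W_{ox}$. By Theorem~\ref{thm:lower}(b), a penalty with any smaller order does not bound the output perturbation.

\section{Conclusion}
\label{sec:concl}

We bounded the output perturbation of the discrete-time LSTM unit uniformly in time, for unbounded input noise, under a gate condition on the clean run alone. The forget weights enter with the factor $\tau\sqrt{\min(n,\tau)}$ in place of $\tau^2$, and matching examples determine the order of every coefficient. Optimality holds up to absolute constants, which we have not optimized, and within the class of bounds expressed through $n$, $\tau$ and the weight norms. A particular network may be much less sensitive than its norms indicate. The effect of the regularizer on test error has not been examined experimentally.

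\end{document}
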